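# On the number of inner iterations of a Lagrangian barrier algorithm at degenerate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conn, Gould and Toint proved that their Lagrangian barrier algorithm eventually needs only one inner iteration per outer iteration, under assumptions that include linear independence and strict complementarity. We reach this conclusion without a constraint qualification. We assume that the iterates converge, that the multiplier estimates are bounded, that their limit points are noncritical and positive on the active general constraints, and that the model Hessians are accurate and positive on a cone. We also relax the condition on the tolerance exponents to one that is sharp for Hölder data.

Degenerate bounds are allowed if the step computation may release variables, and degenerate general constraints are allowed after a reformulation with slacks. With these two devices, exact Hessians, a suitable tolerance exponent and a small forcing parameter, second-order sufficiency alone gives the conclusion from all nearby primal-dual starting points.

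**Keywords:** Lagrangian barrier methods, trust regions, degeneracy, error bounds, inner iterations.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_i(x)\ge0\ \ (i=1,\dots,m),\qquad x\in\mathcal B, \tag{1.1}$$

where $\mathcal B=\{x\mid x_j\ge0\text{ for } j\in\mathcal N_b\}$. The $c_i$ are the *general constraints*, and $\mathcal B$ holds the *simple bounds*. The following assumption is in force throughout.

**A1.** The functions $f$ and $c_i$ are twice continuously differentiable on an open set containing $\mathcal B$.

The algorithm of Conn *et al.* (1997a) approximately minimizes a sequence of shifted barrier functions over $\mathcal B$ by a trust-region method. Theorem 4.3 of Conn *et al.* (1997b), which we call the CGT theorem, states that one trust-region iteration per subproblem is eventually enough. Its assumptions, labelled AS1–AS9 there, include linear independence of the active gradients, Lipschitz second derivatives, and strict complementarity for both kinds of constraint. It also requires

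$$\beta_\omega<(1+\sigma)\,\alpha\,\beta_\eta . \tag{1.2}$$

Here $\beta_\omega$ and $\beta_\eta$ govern the tolerances, $\alpha\le1$ is the exponent in the shifts (their $\alpha_\lambda$), and $\sigma>0$ measures the accuracy of the Newton step. Its authors suggested that these assumptions could hardly be weakened. We prove the following.

1. Linear independence can be replaced by boundedness of the multiplier estimates and noncriticality of their limit points. The factor $\alpha$ in (1.2) can be deleted, and so can $\beta_\eta$ if the final forcing parameter is small. The algorithm is unchanged (Theorem 4.5).
2. Strict complementarity for the bounds can be dropped if a stage that releases variables is added to the step computation. This stage evaluates no problem functions (Theorem 4.5).
3. Strict complementarity for the general constraints can be dropped too, if the algorithm with that stage is applied to an equivalent problem with slacks and the initial multipliers are large enough (Theorem 5.1).
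4. In that setting, with exact Hessians, $\beta_\omega<1+\sigma$ and a small forcing parameter, there is a local result under second-order sufficiency alone. It makes no assumption on the generated sequence (Corollary 5.2).

Examples show that both new exponent conditions are sharp for $\sigma>0$, and that the conclusion can fail without either the release stage or the reformulation.

For nondegenerate problems, the inner effort has also been studied by Gould (1989), Polyak (1992) and Gould *et al.* (2001). Fernández and Solodov (2012) and Izmailov *et al.* (2015a) analyzed the outer iteration of the quadratic augmented Lagrangian method without constraint qualifications, and we borrow their use of an error bound. The closest one-step results for degenerate problems concern stabilized SQP (Hager, 1999, who also treats a fixed parameter) and its combinations with augmented Lagrangians (Izmailov *et al.*, 2015b; Gill *et al.*, 2017). These use primal-dual steps, and do not cover the primal barrier step and prescribed tolerances considered here. Laude (2026) bounds the Newton steps of a Bregman proximal method for convex problems.

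Sections 2 and 3 give the notation and the algorithm. Section 4 contains the main theorem, section 5 treats degenerate general constraints, and section 6 gives the examples.

## 2 Notation

Let $A(x)$ be the Jacobian of $c$. The Lagrangian $f(x)-\lambda^Tc(x)$ has gradient $g_\ell(x,\lambda)$ and Hessian $H_\ell(x,\lambda)$. For $\lambda>0$ and $\mu>0$, put $s_i=\mu\lambda_i^\alpha$ and

$$\Psi(x)=f(x)-\sum_i\lambda_is_i\log(c_i(x)+s_i),\qquad \bar\lambda_i(x)=\frac{\lambda_is_i}{c_i(x)+s_i}. \tag{2.1}$$

We set $\Psi=+\infty$ unless $c(x)+s>0$. With $D(x)=\operatorname{diag}\big(\lambda_is_i/(c_i(x)+s_i)^2\big)$,

$$\nabla\Psi=g_\ell(x,\bar\lambda),\qquad \nabla^2\Psi=H_\ell(x,\bar\lambda)+A^TDA, \tag{2.2}$$

$$\lambda_i-\bar\lambda_i=\frac{\lambda_ic_i}{c_i+s_i}=\frac{\bar\lambda_ic_i}{\mu\lambda_i^\alpha}. \tag{2.3}$$

The projected gradient $P(x,g)$ has components $\min(x_j,g_j)$ for $j\in\mathcal N_b$ and $g_j$ otherwise. The norm $\|\cdot\|$ is Euclidean, while $\|\cdot\|_g$, $\|\cdot\|_c$ and $\|\cdot\|_{tr}$ are arbitrary fixed norms. Index sets used as subscripts select subvectors and submatrices. Subvectors are padded with zeros when a norm requires it. The letter $C$ denotes a constant that may change from line to line.

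Given $x^*$, let $\mathcal A=\{i\mid c_i(x^*)=0\}$ and $\mathcal I=\{i\mid c_i(x^*)>0\}$, and define

$$\Lambda=\{\lambda\mid P(x^*,g_\ell(x^*,\lambda))=0,\ \min(c(x^*),\lambda)=0\},\qquad \delta(x,\lambda)=\|x-x^*\|+\operatorname{dist}(\lambda,\Lambda).$$

Fix $\lambda^*\in\Lambda$. Let $a_i$ run over the gradients of all constraints active at $x^*$, bounds included, and let $z_i$ be their multipliers. The multiplier of the $j$-th bound is $g_\ell(x^*,\lambda^*)_j$. We call $\lambda^*$ *noncritical* if $d=0$ in every solution $(d,\chi)$ of

$$H_\ell(x^*,\lambda^*)d=\sum_i\chi_ia_i,\qquad a_i^Td=0\ \text{ if }z_i>0,\qquad \min(\chi_i,a_i^Td)=0\ \text{ if }z_i=0. \tag{2.4}$$

The *critical cone* consists of those $d$ with $a_i^Td\ge0$ for all these constraints, with equality when $z_i>0$. The *second-order sufficient condition* (SOSC) requires $d^TH_\ell(x^*,\lambda^*)d>0$ for all nonzero $d$ in this cone. Multiplying the first equation of (2.4) by $d^T$ shows that SOSC implies noncriticality.

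Finally, let $\mathcal D=\{j\in\mathcal N_b\mid g_\ell(x^*,\lambda^*)_j>0\}$, and let $\mathcal J$ be its complement in $\{1,\dots,n\}$. The degenerate bounds form the set $\mathcal J_2=\{j\in\mathcal J\cap\mathcal N_b\mid x_j^*=0\}$, and we put

$$\mathcal K=\{w\mid w_{\mathcal D}=0,\ w_{\mathcal J_2}\ge0\}.$$

## 3 Statement of the algorithm

We omit the final stopping test. We also omit an initial cap on the forcing parameter, which has no asymptotic effect. We write $\Psi^{(k)}$ for (2.1) formed with $\lambda^{(k)}$ and $\mu^{(k)}$, and $\bar\lambda^{(k)}$ for the corresponding $\bar\lambda(x^{(k)})$.

**Algorithm 3.1 [Outer iteration]**

*Step 0.* Choose positive constants $\omega_0$, $\eta_0$, $\alpha\le1$, $\tau<1$, $\mu^{(0)}<1$, and positive exponents with
$$\alpha_\eta<\min(1,\alpha_\omega),\qquad\beta_\eta<\min(1,\beta_\omega). \tag{3.1}$$
Choose $\lambda^{(0)}>0$. Set $\omega^{(0)}=\omega_0(\mu^{(0)})^{\alpha_\omega}$, $\eta^{(0)}=\eta_0(\mu^{(0)})^{\alpha_\eta}$ and $k=0$.

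*Step 1.* Use Algorithm 3.2 to find $x^{(k)}\in\mathcal B$ with $\Psi^{(k)}(x^{(k)})<\infty$ and
$$\|P(x^{(k)},\nabla\Psi^{(k)}(x^{(k)}))\|_g\le\omega^{(k)}. \tag{3.2}$$

*Step 2.* Go to Step 3 if
$$\mu^{(k)}\|\lambda^{(k)}-\bar\lambda^{(k)}\|_c\le\eta^{(k)}, \tag{3.3}$$
and to Step 4 otherwise.

*Step 3.* Set $\lambda^{(k+1)}=\bar\lambda^{(k)}$, $\mu^{(k+1)}=\mu^{(k)}$, $\omega^{(k+1)}=\omega^{(k)}(\mu^{(k)})^{\beta_\omega}$ and $\eta^{(k+1)}=\eta^{(k)}(\mu^{(k)})^{\beta_\eta}$. Increment $k$ and return to Step 1.

*Step 4.* Set $\lambda^{(k+1)}=\lambda^{(k)}$, $\mu^{(k+1)}=\tau\mu^{(k)}$, $\omega^{(k+1)}=\omega_0(\mu^{(k+1)})^{\alpha_\omega}$ and $\eta^{(k+1)}=\eta_0(\mu^{(k+1)})^{\alpha_\eta}$. Increment $k$ and return to Step 1.

By (2.3), the test (3.3) is the test (3.8) of Conn *et al.* (1997b).

For $k=0$, and after Step 4, the inner iteration starts from any $x^{(k,0)}\in\mathcal B$ at which $\Psi^{(k)}$ is finite. After Step 3, with $\theta\in(0,1)$ fixed, let $\hat x$ be obtained from $x^{(k-1)}$ by zeroing those components $j\in\mathcal N_b$ for which

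$$x_j^{(k-1)}\le\theta\, g_\ell(x^{(k-1)},\lambda^{(k)})_j. \tag{3.4}$$

Then $x^{(k,0)}=\hat x$ if $\Psi^{(k)}(\hat x)<\infty$, and $x^{(k,0)}=x^{(k-1)}$ otherwise. For fixed $\kappa>0$ and $\zeta\in(0,1)$, the initial radius satisfies

$$\Delta^{(k,0)}\ge\kappa\|P(x^{(k,0)},\nabla\Psi^{(k)}(x^{(k,0)}))\|_g^{\zeta}. \tag{3.5}$$

**Algorithm 3.2 [Inner iteration]**

Stop if the current point $x$ satisfies (3.2). Otherwise let $g=\nabla\Psi^{(k)}(x)$, take a symmetric approximation $B$ to the Hessian of the Lagrangian, and form

$$H=B+A(x)^TD(x)A(x),\qquad m(x+p)=\Psi^{(k)}(x)+g^Tp+\tfrac12p^THp.$$

Compute a trial point $x+p$ by Algorithm 3.3. Accept it if the ratio $\rho$ of the decrease in $\Psi^{(k)}$ to the decrease in $m$ exceeds a fixed $\rho_0\in(0,1)$. Update the radius $\Delta$ by the usual rules and repeat.

Each trial point counts as one inner iteration. Quantities belonging to the first carry the superscript $(k,0)$.

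**Algorithm 3.3 [Step computation]**

Fix $\nu\in(0,1)$, $\xi\in(0,1]$ and $0<\beta_3\le1\le\beta_2$. Put $\varepsilon=\min(\nu,\|P(x,g)\|_g^\xi)\,\|P(x,g)\|_g$.

*Stage 1.* Let $p(t)=-P(x,tg)$. Compute a Cauchy point $x^C=x+p(t^C)$, with $\|p(t^C)\|_{tr}\le\Delta$, by one of two rules.

- The *exact* rule follows the arc to the first local minimizer of $m$, or to the trust-region boundary if that comes first (Conn *et al.*, 1988).
- The rule of Moré (1988) requires $m(x^C)\le m(x)+\kappa_1g^Tp(t^C)$, and either $t^C\ge\nu_1$ or $t^C\ge\nu_2t^L$. Here $t^L>0$ satisfies $m(x+p(t^L))\ge m(x)+\kappa_2g^Tp(t^L)$ or $\|p(t^L)\|_{tr}\ge\nu_3\Delta$. The constants are positive and $\kappa_1<\kappa_2<1$.

All later points $z$ must satisfy
$$z\in\mathcal B,\qquad\|z-x\|_{tr}\le\beta_2\Delta,\qquad m(x)-m(z)\ge\beta_3\,[m(x)-m(x^C)]. \tag{3.6}$$

*Stage 2.* Let $\mathcal F$ index the variables that are not on a bound at $x^C$. Move only these, until $\|\nabla m(z)_{\mathcal F}\|_g\le\varepsilon$, or another bound is reached, or $\|z-x\|_{tr}=\beta_2\Delta$. If a bound is reached, the stage may be repeated with that variable fixed as well.

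*Stage 3 (release).* While $\|z-x\|_{tr}<\beta_2\Delta$ and the test
$$\|P(z,\nabla m(z))\|_g\le\varepsilon \tag{3.7}$$
fails, move to another point satisfying (3.6). A variable may leave its bound in such a move only if $\nabla m(z)_j<0$.

The final $z$ is the trial point.

Stages 1 and 2 are the step computation of Conn *et al.* (1997b). Stage 3 is the only addition, and any terminating implementation is allowed. One choice is projected gradient steps of length $1/(1+\|H\|)$, cut back at the trust-region boundary. Each uncut step lowers $m$ by a fixed amount while (3.7) fails, so the stage ends. Tests of the type (3.7) are familiar in box-constrained optimization (Friedlander *et al.*, 1994).

## 4 Convergence analysis

Our substitute for linear independence is a known error bound.

**Theorem 4.1** (Izmailov *et al.*, 2013; see also Izmailov and Solodov, 2014, section 1.3). *If $\lambda^*\in\Lambda$ is noncritical, there is a constant $C$ such that, for all $(x,\lambda)$ near $(x^*,\lambda^*)$,*
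$$\delta(x,\lambda)\le C\big(\|P(x,g_\ell(x,\lambda))\|+\|\min(c(x),\lambda)\|\big). \tag{4.1}$$

This is the bound by the natural residual of the Kuhn–Tucker system, with $g_\ell(x,\lambda)_j$ taken as the multiplier of the $j$-th bound. We use it to estimate a multiplier update, in a form that will also serve in section 5.

**Lemma 4.2.** *Let $S\subset\Lambda$ be a nonempty compact set of noncritical multipliers, and let $R>0$. There are $\epsilon,C>0$ with the following property. Suppose that $(x,\bar\lambda)$ is within $\epsilon$ of $\{x^*\}\times S$, that $\|\lambda\|\le R$, and that*
$$c(x)-y=\mu W(\lambda-\bar\lambda),\qquad \|P(x,g_\ell(x,\bar\lambda))\|+\|\min(y,\bar\lambda)\|\le\omega .$$
*Suppose also that $W$ is diagonal with entries in $[1/\Theta,\Theta]$ and that $0<\mu\Theta^3\le\epsilon$. Then*
$$\mu\|\lambda-\bar\lambda\|+\delta(x,\bar\lambda)\le C\Theta^3\big(\mu\operatorname{dist}(\lambda,\Lambda)+\omega\big).$$

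**Proof.** Put $h=c(x)-y$, $r=\mu\|\lambda-\bar\lambda\|$, $d=x-x^*$ and $\varrho=\operatorname{dist}(\lambda,\Lambda)$. Then $\|h\|\le\Theta r$. By compactness, (4.1) holds uniformly near $\{x^*\}\times S$, so
$$\|d\|\le\delta(x,\bar\lambda)\le C(\omega+\Theta r). \tag{4.2}$$

Let $\hat\lambda$ be the point of $\Lambda$ nearest to $\lambda$, and put $\hat g=g_\ell(x^*,\hat\lambda)$ and $\bar g=g_\ell(x,\bar\lambda)$. All these multipliers are bounded. We have $\bar g-\hat g=A(x^*)^T(\hat\lambda-\bar\lambda)+O(\|d\|)$, and therefore
$$(\hat\lambda-\bar\lambda)^Th=d^T(\bar g-\hat g)+(y-c(x^*))^T(\bar\lambda-\hat\lambda)+O(\|d\|^2). \tag{4.3}$$

If $\min(a,b)=t$ and $\min(a^*,b^*)=0$, then $(a-t-a^*)(b-t-b^*)\le0$. Hence
$$(a-a^*)(b-b^*)\le|t|\,(|a-a^*|+|b-b^*|).$$
Apply this to each component in (4.3). For $j\notin\mathcal N_b$ use instead $\hat g_j=0$ and $|\bar g_j|\le\omega$. Since $\|\hat\lambda-\bar\lambda\|\le\varrho+r/\mu$, we obtain
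$$(\hat\lambda-\bar\lambda)^Th\le C\omega(\|d\|+\|h\|+\varrho+r/\mu)+C\|d\|^2\le C(\omega\varrho+\omega r/\mu+\omega^2+\Theta^2r^2).$$

On the other hand,
$$r^2/(\Theta\mu)\le(\lambda-\bar\lambda)^Th\le\Theta\varrho r+(\hat\lambda-\bar\lambda)^Th.$$
With $T=\mu\varrho+\omega$, these inequalities give $r^2\le C(\Theta^2Tr+\Theta T^2+\mu\Theta^3r^2)$. For small $\epsilon$ the last term is absorbed on the left, so $r\le C\Theta^2T$. Now use (4.2). ∎

Here is the form in which we first need the lemma. Suppose that every member of $S$ is positive on $\mathcal A$, that $\|\lambda^{(k)}\|\le R$, and that $\lambda_i^{(k)}\ge1/R$ for $i\in\mathcal A$. If $(x^{(k)},\bar\lambda^{(k)})$ is near $\{x^*\}\times S$ and $\mu^{(k)}$ is small, then

$$\mu^{(k)}\|\lambda^{(k)}-\bar\lambda^{(k)}\|+\delta(x^{(k)},\bar\lambda^{(k)})\le C_0\big(\mu^{(k)}\operatorname{dist}(\lambda^{(k)},\Lambda)+\omega^{(k)}\big). \tag{4.4}$$

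The constant $C_0$ and the two thresholds depend only on the problem, $\alpha$, the norms, $S$ and $R$. To verify this, take $y_i=0$ and $W_{ii}=\lambda_i^\alpha/\bar\lambda_i$ for $i\in\mathcal A$, using (2.3). For $i\in\mathcal I$ take $W_{ii}=1$ and $y_i=c_i-\mu(\lambda_i-\bar\lambda_i)>0$, and note that $\bar\lambda_i\le\mu\lambda_i^{1+\alpha}/c_i\le C\mu\operatorname{dist}(\lambda,\Lambda)$.

We now make an assumption on the run.

**A2.** The iterates $x^{(k)}$ converge to $x^*$, and the estimates $\bar\lambda^{(k)}$ are bounded.

Every limit point of $\{\bar\lambda^{(k)}\}$ then lies in $\Lambda$. Indeed, $\lambda^{(k)}$ is bounded, and $\omega^{(k)},\eta^{(k)}\to0$. Either $\mu^{(k)}\to0$ or (3.3) eventually always holds, so (2.3) gives $c_i(x^{(k)})\bar\lambda_i^{(k)}\to0$. If $c_i(x^*)<0$, then $\lambda_i^{(k)}<\bar\lambda_i^{(k)}\to0$, which contradicts $c_i+s_i>0$. Stationarity follows from (3.2).

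**A3.** Every limit point of $\{\bar\lambda^{(k)}\}$ is noncritical.

**A4.** Every limit point of $\{\bar\lambda^{(k)}\}$ is positive on $\mathcal A$.

**Theorem 4.3.** *Under A1–A4, $\mu^{(k)}$ equals a constant $\mu_{\min}>0$ for all large $k$. There is a $\lambda^*\in\Lambda$ such that*
$$\|x^{(k-1)}-x^*\|+\|\lambda^{(k)}-\lambda^*\|=O(\mu_{\min}^{k\beta_\eta}),\qquad\|\lambda^{(k)}_{\mathcal I}\|=o(\omega^{(k)}). \tag{4.5}$$

**Proof.** The induction below follows Conn *et al.* (1997a). Suppose that $\mu^{(k)}\to0$. Write $\mu=\mu^{(k)}$ and $T_k=\mu\operatorname{dist}(\lambda^{(k)},\Lambda)+\omega^{(k)}$. Apply (4.4) with $S$ the set of limit points. For large $k$,

$$\text{the left side of (3.3) and }\operatorname{dist}(\bar\lambda^{(k)},\Lambda)\text{ are at most }\Gamma T_k,\qquad\Gamma=C|\log\mu|^3. \tag{4.6}$$

The logarithm is not needed here, but will be in section 5.

Let $t=\min(1,\alpha_\omega)-\alpha_\eta>0$. By (3.1) and the boundedness of $\lambda^{(k)}$, there is a $C_1$ such that $\omega^{(k)}\le C_1\mu^t\eta^{(k)}$ always, and $T_k\le2C_1\mu^t\eta^{(k)}$ immediately after Step 4. Take $\mu$ so small that $2C_1\Gamma\mu^t\le1$ and $2\Gamma\mu^{1-\beta_\eta}\le1$. If $T_k\le2C_1\mu^t\eta^{(k)}$, then (3.3) holds, and
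$$T_{k+1}\le\mu\Gamma T_k+\omega^{(k+1)}\le2C_1\mu^t\eta^{(k+1)}.$$
So Step 4 is never executed again, which is a contradiction.

Thus (3.3) holds for all large $k$, and summing it gives $\|\lambda^{(k)}-\lambda^*\|=O(\eta^{(k)})$. By (3.1), (3.2) and (2.3), the right side of (4.1) at $(x^{(k-1)},\lambda^{(k)})$ is also $O(\eta^{(k)})$. Finally, $\lambda_i^{(k+1)}/\lambda_i^{(k)}=s_i/(c_i+s_i)\to0$ for $i\in\mathcal I$, while $\omega^{(k)}$ decreases geometrically. ∎

The remaining assumptions concern second derivatives. The sets $\mathcal J$, $\mathcal J_2$ and $\mathcal K$ are those of the limit $\lambda^*$. A6 and A7 are required only for large $k$ at which a step is computed.

**A5.** For some $\sigma\in[0,\xi]$ there is a nondecreasing function $\varphi$, with $\varphi(t)\to0$ and $\varphi(t)=O(t^\sigma)$ as $t\downarrow0$, that is a modulus of continuity for the second derivatives of $f$ and $c$ near $x^*$.

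**A6.** With $p=p^{(k,0)}$,
$$\|(B^{(k,0)}-H_\ell(x^*,\lambda^*))_{\mathcal J\mathcal J}\,p_{\mathcal J}\|\le\varphi\big(\|p\|+\|x^{(k,0)}-x^*\|+\|\lambda^{(k)}-\lambda^*\|\big)\,\|p\|.$$

**A7.** For some constant $L$,
$$\|B^{(k,0)}\|\le L\qquad\text{and}\qquad w^TH^{(k,0)}w\ge\|w\|^2/L\quad\text{for all }w\in\mathcal K. \tag{4.7}$$

We may enlarge $\varphi$, and so we suppose that $\varphi(t)\ge t^\xi$. For $\sigma=0$, A5 follows from A1, and A6 is a condition of the type of Dennis and Moré (1974). By *exact Hessians* we mean $B^{(k,0)}=H_\ell(x^{(k,0)},\lambda^{(k)})$. These satisfy A6 after enlarging $\varphi$.

The next lemma describes one inner iteration. Its proof follows the plan of the CGT proof, and shows that

(i) the starting point is close to the previous iterate;

(ii) whenever a step is needed, the projected gradient there bounds the distance to the solution set;

(iii) the Cauchy point gives a decrease of the order of the squared projected gradient;

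(iv) the trust region is inactive, and the trial point satisfies (3.7); and

(v) the trial point is accepted and has a much smaller projected gradient.

The new arguments are in (ii) and (iv). They replace the CGT reduction to a strictly convex model on a fixed face.

**Lemma 4.4.** *Let $\lambda^*\in\Lambda$ be noncritical and positive on $\mathcal A$. Assume A5, and fix $\mu\in(0,1)$ and $L$. There are a neighbourhood $U$ of $(x^*,\lambda^*)$ and constants $C,b_0>0$ with the following properties.*

*Suppose that iteration $k-1$ executes Step 3 with forcing parameter $\mu$, that $(x^{(k-1)},\lambda^{(k)})\in U$, and that $\|\lambda^{(k)}_{\mathcal I}\|\le\omega^{(k)}$. Put $\delta=\delta(x^{(k-1)},\lambda^{(k)})$ and $x=x^{(k,0)}$. Then $x_{\mathcal D}=0$ and $\|x-x^{(k-1)}\|\le C\delta$.*

*If a step $p=p^{(k,0)}$ is computed and (4.7) holds, then $p_{\mathcal D}=0$ and $0<\|p\|\le C\delta$. If moreover*
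$$b:=\|(B^{(k,0)}-H_\ell(x,\lambda^{(k)}))_{\mathcal J\mathcal J}\,p_{\mathcal J}\|/\|p\|\le b_0,$$
*then the step is accepted and*
$$\|P(x+p,\nabla\Psi^{(k)}(x+p))\|_g\le C\big(b+\varphi(C\delta)\big)\delta. \tag{4.8}$$
*When $\mathcal J_2=\emptyset$, all of this holds with Stage 3 omitted.*

**Proof.** Write $x^-=x^{(k-1)}$, $\lambda=\lambda^{(k)}$, $\Psi=\Psi^{(k)}$, $g=\nabla\Psi(x)$, $\pi=\|P(x,g)\|$ and $d=x-x^*$. Let $\hat\lambda$ be the point of $\Lambda$ nearest to $\lambda$, and let $\hat g=g_\ell(x^*,\hat\lambda)$. We shrink $U$ finitely many times.

Near $(x^*,\lambda^*)$ every $c_i+s_i$ is bounded away from zero. Hence $\bar\lambda(\cdot)$ and $D(\cdot)$ are bounded and Lipschitz there, uniformly in $\lambda$.

**(i) The starting point.** Let $\pi^-=\|P(x^-,g_\ell(x^-,\lambda))\|$. Since $P(x^*,\hat g)=0$, we have $\pi^-\le C\delta$. By (3.2), we also have $\pi^-\le C\omega^{(k-1)}=C\mu^{-\beta_\omega}\omega^{(k)}$.

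A component zeroed by (3.4) equals the corresponding component of the projected gradient, so $\|\hat x-x^-\|\le\pi^-$. Thus $\Psi(\hat x)$ is finite and $x=\hat x$. Every $j\in\mathcal D$ satisfies (3.4), so $x_{\mathcal D}=0$.

We have $c_{\mathcal A}(x)=O(\delta)$ and $\|\lambda_{\mathcal I}\|\le\delta$. By (2.3),
$$\|\bar\lambda(x)-\lambda\|\le C\delta,\qquad\|g-\hat g\|\le C\delta,\qquad\pi\le C\delta. \tag{4.9}$$

If $\hat g_jd_j\ne0$, then $j\in\mathcal N_b$, $x_j^*=0$, and (3.4) failed for $j$. In that case $\theta g_\ell(x^-,\lambda)_j<x_j^-\le\delta$, so $0<\hat g_j\le C\delta$. Hence
$$\hat g^Td\le C\delta^2. \tag{4.10}$$

**(ii) A lower bound on the projected gradient.** From now on a step is computed, so (3.2) fails at $x$ and $\omega^{(k)}\le C\pi$. With $g'=g_\ell(x,\lambda)$, part (i) gives
$$\|x-x^-\|+\|P(x,g')\|+\|\lambda_{\mathcal I}\|\le C\pi. \tag{4.11}$$

For each $j$ there are two possibilities. Either $|g_j|+|g_j'|\le C\pi$, or $j\in\mathcal N_b$ and $x_j\le C\pi$. In the second case $x_j^*=0$, since $\pi$ is small, and so $|d_j|\le C\pi$. Both $d$ and $g-g'$ are $O(\delta)$, and it follows that $|d^T(g-g')|\le C\pi\delta$.

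Now $g-g'=A(x)^T(\lambda-\bar\lambda(x))$, and $\nabla c_i(x)^Td=c_i(x)+O(\delta^2)$ for $i\in\mathcal A$. By (2.3) and (4.11),
$$d^T(g-g')=\sum_{i\in\mathcal A}\frac{\lambda_ic_i(x)^2}{c_i(x)+s_i}+O(\delta^3+\pi\delta).$$
Thus $\|c_{\mathcal A}(x)\|^2\le C(\pi\delta+\delta^3)$. By (4.1) at $(x,\lambda)$ and (4.11), we have $\delta\le C(\pi+\|c_{\mathcal A}(x)\|)$. Therefore $\delta^2\le C(\pi^2+\pi\delta+\delta^3)$, and for small $U$,
$$\delta\le C\pi. \tag{4.12}$$

**(iii) The Cauchy decrease.** Each $|p_j(t)|$ equals $t|g_j|$ or $\min(t|g_j|,x_j)$. Consequently
$$-g^Tp(t)\ge\|p(t)\|^2/t,\qquad -g^Tp(t)\ge\min(t,1)\,\pi^2,$$
and $\|p(t)\|\le\pi$ for $t\le1$. By (3.5), $\pi/\Delta$ is as small as we wish. So neither the trust-region boundary nor the level $\nu_3\Delta$ is reached for $t\le1$. Put $\gamma=1+\|H\|$, which is bounded.

Under Moré's rule, either $t^L>1$ or $\frac12\gamma\|p(t^L)\|^2\ge(1-\kappa_2)\|p(t^L)\|^2/t^L$. So $t^C$ is bounded away from zero, and the decrease is at least $\pi^2/C$.

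Under the exact rule, note that $m(x)-m(x+p(t))\ge-\frac12g^Tp(t)$ for $t\le1/\gamma$. If $t^C\ge1/\gamma$, the decrease is therefore at least $\pi^2/(2\gamma)$. Otherwise let $\mathcal G$ index the variables that are still moving just after $t^C$. The right derivative of $m$ along the arc is nonnegative at $t^C$, so $\|g_{\mathcal G}\|\le\|H\|\,\|p(t^C)\|$. Then
$$\pi=\|p(1)\|\le\|p(t^C)\|+\|g_{\mathcal G}\|\le\gamma\|p(t^C)\|,$$
and the decrease is at least $\|p(t^C)\|^2/(2t^C)\ge\pi^2/(2\gamma)$.

In all cases (3.6) yields
$$m(x)-m(x+p)\ge\pi^2/C>0. \tag{4.13}$$

**(iv) The later stages.** Let $z\in\mathcal B$ satisfy $z_{\mathcal D}=0$ and $m(z)\le m(x)$. Then $w=z-x^*$ lies in $\mathcal K$, and $\hat g^Tw\ge0$. By (4.7), (4.9) and (4.10),
$$0\ge g^T(w-d)+\tfrac12(w-d)^TH(w-d)\ge\frac{\|w\|^2}{2L}-C\delta\|w\|-C\delta^2.$$
Together with (4.12), this gives
$$\|z-x\|\le C\delta\le C\pi. \tag{4.14}$$
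For small $U$, every such $z$ has three further properties:

- $\|z-x\|_{tr}<\Delta$;
- $\nabla m(z)_{\mathcal D}>0$;
- $z_j$ is bounded away from zero for each $j\in\mathcal N_b$ with $x_j^*>0$.

Since $x_{\mathcal D}=0$ and $g_{\mathcal D}>0$, the Cauchy point is such a $z$. Stage 2 keeps the variables in $\mathcal D$ fixed, and by induction Stage 3 never releases them. So every point generated satisfies (4.14), and Stage 3 ends with (3.7) satisfied.

Suppose that $\mathcal J_2=\emptyset$. Then $\mathcal F=\mathcal J$ and Stage 2 meets no boundary, so it ends with $\|\nabla m(z)_{\mathcal J}\|_g\le\varepsilon$. At that point $P(z,\nabla m(z))$ vanishes on $\mathcal D$ and equals $\nabla m(z)$ on $\mathcal J$. Thus (3.7) holds without Stage 3.

**(v) Acceptance and the new projected gradient.** By (2.2), (4.9) and A5, for $0\le t\le1$,
$$\nabla^2\Psi(x+tp)=H_\ell(x,\lambda)+A(x)^TD(x)A(x)+O(\varphi(C\delta)).$$
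Put $b'=b+\varphi(C\delta)$. As $p_{\mathcal D}=0$, Taylor's theorem gives
$$|\Psi(x+p)-m(x+p)|\le Cb'\|p\|^2,\qquad\|(\nabla\Psi(x+p)-\nabla m(x+p))_{\mathcal J}\|\le Cb'\|p\|.$$
The first bound, (4.13) and (4.14) give $|\rho-1|\le Cb'$. So the step is accepted if $b_0$ and $U$ are small.

On $\mathcal D$ the new projected gradient vanishes, because the variables are zero and the gradient is positive. On $\mathcal J$ we combine the second bound with (3.7) and $\varepsilon\le C\delta^{1+\xi}$. This proves (4.8). ∎

We can now prove the main result.

**Theorem 4.5.** *Assume A1–A7, and suppose that either*

*(a) $\beta_\omega<(1+\sigma)\beta_\eta$, or*

*(b) $\beta_\omega<1+\sigma$ and $\mu_{\min}\le\mu^*$, where $\mu^*>0$ depends only on the problem, $(x^*,\lambda^*)$, $\sigma$, and the exponents and norms of the algorithm.*

*Then, for all sufficiently large $k$, iteration $k$ of Algorithm 3.1 needs at most one inner iteration. If $\mathcal J_2=\emptyset$, this holds with Stage 3 omitted, and $x^{(k+1,0)}=x^{(k)}$ for all sufficiently large $k$.*

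**Proof.** Write $\mu=\mu_{\min}$, $\delta_k=\delta(x^{(k-1)},\lambda^{(k)})$ and $e_k=\|x^{(k-1)}-x^*\|+\|\lambda^{(k)}-\lambda^*\|$. We first find $q<1$ such that $e_k=O(q^k)$ and
$$q=\mu^{\beta_\omega}\qquad\text{or}\qquad q^{1+\sigma}<\mu^{\beta_\omega}. \tag{4.15}$$

In case (a), take $q=\mu^{\beta_\eta}$ and use (4.5).

In case (b), let $C_0$ be the constant of (4.4) for $S=\{\lambda^*\}$ and an $R$ valid near $\lambda^*$. Put $q=\max(2C_0\mu,\mu^{\beta_\omega})$. Choose $\mu^*$ so that, for $\mu\le\mu^*$, (4.4) applies, $q<\mu^{\beta_\eta}$, and (4.15) holds. For large $k$, (4.4) gives
$$\mu\|\lambda^{(k+1)}-\lambda^{(k)}\|+\delta_{k+1}\le\tfrac12q\,\delta_k+C_0\omega^{(k)}. \tag{4.16}$$
Since $\omega^{(k)}=O(q^k)$, induction gives $\delta_k=O(q^k)$. Summing the multiplier increments then gives $e_k=O(q^k)$.

For large $k$, $\omega^{(k)}$ is a constant multiple of $\mu^{k\beta_\omega}$. So either alternative in (4.15) implies that, for every constant $C$,
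$$\varphi(Cq^k)\,q^k=o(\omega^{(k)}). \tag{4.17}$$

By Theorem 4.3, Lemma 4.4 applies for all large $k$. If a step is computed, then $\|p\|=O(q^k)$, and A5 and A6 give $b\le C\varphi(Cq^k)\to0$. The step is therefore accepted. By (4.8) and (4.17), the new point satisfies (3.2).

Finally, $x^{(k)}_{\mathcal D}=0$ for large $k$. If $\mathcal J_2=\emptyset$, no other variable satisfies (3.4) for large $k$, so $x^{(k+1,0)}=x^{(k)}$. ∎

Theorem 4.5 contains the CGT theorem, for the following reasons.

- AS2 and AS6 give convergence of $(x^{(k)},\bar\lambda^{(k)})$ by Theorem 4.1 of that paper, and hence A2.
- AS4 gives A3. A solution of (2.4) with $d\neq0$ would yield a null vector of one of the Kuhn–Tucker matrices that AS4 declares nonsingular.
- AS5 is A4, and AS7 says that $\mathcal J_2=\emptyset$.
- AS3 and AS8 give A5 and A6 with $\sigma=\min(\xi,\varsigma)$, where $\varsigma$ is the exponent in AS8.
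- AS9 gives A7, and (1.2) implies (a).

The next result needs no assumption on the generated sequence.

**Theorem 4.6.** *Assume A1 and A5. Let $\lambda^*\in\Lambda$ satisfy SOSC and be positive on $\mathcal A$. Suppose that exact Hessians are used and that $\beta_\omega<1+\sigma$. For each sufficiently small $\mu^{(0)}$ there is a neighbourhood $V$ of $(x^*,\lambda^*)$ such that, if $(x^{(0,0)},\lambda^{(0)})\in V$, then*

- *Step 4 is never executed;*
- *every outer iteration needs at most one inner iteration;*
- *$(x^{(k)},\lambda^{(k)})$ converges R-linearly to a point of $\{x^*\}\times\Lambda$.*

*Stage 3 may be omitted if $\mathcal J_2=\emptyset$.*

**Proof.** Write $\mu=\mu^{(0)}$. At $(x^*,\lambda^*)$ the model Hessian is
$$H_\ell(x^*,\lambda^*)+\mu^{-1}\sum_{i\in\mathcal A}(\lambda_i^*)^{1-\alpha}\nabla c_i(x^*)\nabla c_i(x^*)^T.$$
The critical cone is $\{w\in\mathcal K\mid\nabla c_i(x^*)^Tw=0,\ i\in\mathcal A\}$. By SOSC and compactness of the unit sphere, this matrix is positive on $\mathcal K\setminus\{0\}$ for small $\mu$. Then (4.7) holds near $(x^*,\lambda^*)$. Fix such a $\mu\le\mu^*$, take $q$ as in case (b) above, and put $a=2C_0\omega^{(0)}/q$.

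Let $U$ be a small ball of radius $2r_0$ about $(x^*,\lambda^*)$ on which Lemma 4.4 applies. Suppose that all iterations before $k$ executed Step 3, and that
$$(x^{(k-1)},\lambda^{(k)})\in U,\qquad\delta_k\le aq^k,\qquad\|\lambda^{(k)}_{\mathcal I}\|\le\omega^{(k)}. \tag{4.18}$$

Here $b=0$. By (4.8) and (4.17), at most one inner iteration is needed if $k\ge k_0$, where $k_0\ge1$ does not depend on the starting point. By Lemma 4.4 and (2.3),
$$\|x^{(k)}-x^{(k-1)}\|+\|\bar\lambda^{(k)}-\lambda^{(k)}\|\le Caq^k. \tag{4.19}$$
As $q<\mu^{\beta_\eta}$, we may increase $k_0$ so that (4.19) implies (3.3) and $\sum_{k\ge k_0}Caq^k<r_0$.

If $r_0$ was chosen small enough, then (4.16) holds, and $\bar\lambda_i^{(k)}\le\mu^{\beta_\omega}\lambda_i^{(k)}$ for $i\in\mathcal I$. So the last two conditions of (4.18) pass to $k+1$. By (4.19), the first persists provided that $(x^{(k_0-1)},\lambda^{(k_0)})$ is within $r_0$ of $(x^*,\lambda^*)$.

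It remains to start the induction. Let $(x^{(0,0)},\lambda^{(0)})$ tend to $(x^*,\lambda^*)$. For $k=0,\dots,k_0-1$ in turn, the projected gradient at $x^{(k,0)}$, the multiplier change (2.3) and the displacement caused by (3.4) all tend to zero. The tolerances for these iterations are fixed and positive. So, for small $V$, these iterations need no inner iteration, execute Step 3, and deliver the required conditions at $k_0$. Convergence follows from (4.19) and $\delta_k\to0$. ∎

## 5 The general case

It remains to remove A4. Section 4 tolerates dependent gradients and degenerate bounds, so we may apply the algorithm, with Stage 3, to the equivalent problem

$$\min_{x,y} f(x)\quad\text{subject to}\quad c(x)-y\ge0,\quad y-c(x)\ge0,\qquad x\in\mathcal B,\quad y\ge0. \tag{5.1}$$

The conditions $y\ge0$ are treated as simple bounds. Linear independence fails at every feasible point of (5.1), so the CGT theorem never applies to it.

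Let $u$ and $v$ be the multipliers of the two groups of general constraints. In this section $\lambda=u-v$ and $\bar\lambda=\bar u-\bar v$, while $\Lambda$ still refers to (1.1). The Lagrangian of (5.1) has gradient $(g_\ell(x,\lambda),\lambda)$ and Hessian $\operatorname{diag}(H_\ell(x,\lambda),0)$. Thus $(u,v)\ge0$ is a multiplier at $(x^*,c(x^*))$ exactly when $\lambda\in\Lambda$.

Suppose that $u,v>0$. The directions in the critical cone of (5.1), and in its system (2.4), then have the form $(d,A(x^*)d)$. Eliminating the second block gives the corresponding objects for (1.1). So SOSC and noncriticality pass from $\lambda$ to $(u,v)$.

The useful fact is that the algorithm keeps $u$ and $v$ away from zero without being made to.

**Theorem 5.1.** *Assume A1, and apply the algorithm to (5.1) with $u_i^{(0)},v_i^{(0)}\ge M>0$ for all $i$. Suppose that $x^{(k)}\to x^*$ and that the differences $\bar\lambda^{(k)}$ are bounded. Then their limit points lie in $\Lambda$.*

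*If each limit point is noncritical and has infinity norm at most $M$, then A2–A4 hold for (5.1). If, in addition, A5–A7 and condition (a) or (b) of Theorem 4.5 hold for (5.1), then at most one inner iteration is needed for all large $k$.*

**Proof.** We omit the index $k$ and put $h=c(x)-y$. By (2.3), both $u_i-\bar u_i$ and $\bar v_i-v_i$ have the sign of $h_i$. Hence
$$|u_i-\bar u_i|+|v_i-\bar v_i|=|\lambda_i-\bar\lambda_i|,\qquad h=\mu W(\lambda-\bar\lambda),\qquad W_{ii}^{-1}=\frac{\bar u_i}{u_i^\alpha}+\frac{\bar v_i}{v_i^\alpha}. \tag{5.2}$$

**(i) A monotone quantity.** The inequality $(1+t)^{-\alpha}\ge1-\alpha t$ holds for $t>-1$. It gives $\bar u_i^\alpha\ge u_i^\alpha-\alpha h_i/\mu$ and $\bar v_i^\alpha\ge v_i^\alpha+\alpha h_i/\mu$. By induction,
$$\bar u_i^\alpha+\bar v_i^\alpha\ge u_i^\alpha+v_i^\alpha\ge2M^\alpha. \tag{5.3}$$

**(ii) An upper bound.** Number the iterations that share one value of $\mu$ by $l=0,1,\dots$. If the $l$-th executes Step 3, then (3.3), (5.2) and the boundedness of $\lambda$ and $\bar\lambda$ show that $(u,v)$ changes by at most
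$$C\min\big(1,\mu^{\alpha_\eta-1+l\beta_\eta}\big)\le C\min\big(1,(\mu^{(0)})^{l\beta_\eta-1}\big).$$
The sum over $l$ is bounded independently of $\mu$. Only $O(|\log\mu|)$ values of the forcing parameter precede $\mu$. So $u$, $v$, $\bar u$ and $\bar v$ are $O(|\log\mu|)$.

**(iii) Limit points.** If $\mu\to0$, the shifts tend to zero by (ii). So does $h$, because $\Psi$ is finite at the iterates. If $\mu$ is eventually constant, then (3.3) and (2.3) give $h_i\bar u_i\to0$ and $h_i\bar v_i\to0$, and $h\to0$ by (5.3). In both cases $y\to c(x^*)$. By (3.2), all limit points of $\bar\lambda$ lie in $\Lambda$.

**(iv) A lower bound.** Now assume the further hypotheses on the limit points. Subadditivity of $t^\alpha$ and (5.3) give
$$2\min(\bar u_i,\bar v_i)^\alpha\ge2M^\alpha-|\bar\lambda_i|^\alpha.$$
The lower limit of the right side is at least $M^\alpha$. So $\bar u$ and $\bar v$, and hence $u$ and $v$, are bounded away from zero.

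**(v) The forcing parameter.** Suppose that $\mu\to0$. By (ii), (iv), (3.2) and (5.2), Lemma 4.2 applies to (1.1) for large $k$, with $\Theta=C|\log\mu|$ and $\omega=C\omega^{(k)}$. This gives (4.6), and the induction following (4.6) yields a contradiction.

So $\mu$ is eventually constant, and $(\bar u,\bar v)$ is bounded by (ii). This is A2. Part (iv) gives A4, and A3 passes from (1.1) to (5.1). The last assertion is Theorem 4.5. ∎

With exact Hessians we obtain statements that assume nothing about the multiplier estimates generated.

**Corollary 5.2.** *Assume A1 and A5, and apply the algorithm, with Stage 3 and exact Hessians, to (5.1).*

*(a) Let $\lambda^*\in\Lambda$ satisfy SOSC, and let $\beta_\omega<1+\sigma$. Take any $u^*,v^*>0$ with $u^*-v^*=\lambda^*$. For each sufficiently small $\mu^{(0)}$, and every start sufficiently near $(x^*,c(x^*),u^*,v^*)$, every outer iteration needs at most one inner iteration. Moreover, $x^{(k)}\to x^*$ R-linearly.*

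*(b) Let $x^*$ be a Kuhn–Tucker point of (1.1) that satisfies the Mangasarian–Fromovitz condition, with SOSC at every multiplier. Let $\beta_\omega<(1+\sigma)\beta_\eta$, and take $M>0$ with $M\ge\max_{\lambda\in\Lambda}\|\lambda\|_\infty$. If $\mu^{(0)}$ is sufficiently small and $u_i^{(0)},v_i^{(0)}\ge M$, then every run with $x^{(k)}\to x^*$ eventually needs at most one inner iteration per outer iteration.*

**Proof.** Part (a) is Theorem 4.6 applied to (5.1).

For (b), we first show that $\bar\lambda$ is bounded. By (3.2), $|\min(y_i,\bar\lambda_i)|\le C\omega^{(k)}$, so $\bar\lambda_i\ge-C\omega^{(k)}$. Let $i\in\mathcal I$ and let $k$ be large. If $\bar\lambda_i>C\omega^{(k)}$, then $y_i\le C\omega^{(k)}<c_i(x)$, and $\bar\lambda_i<\lambda_i$ by (5.2). So $\bar\lambda_{\mathcal I}$ is bounded.

If $\bar\lambda$ were unbounded, dividing $g_\ell(x,\bar\lambda)$ by $\|\bar\lambda\|$ and using (3.2) would produce a nontrivial nonnegative dependence among the active gradients of (1.1). The Mangasarian–Fromovitz condition excludes this. Hence A2–A4 hold for (5.1) by Theorem 5.1.

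It remains to check A7. By (5.3), the limits satisfy $\max(u_i^*,v_i^*)\ge M$. So the quadratic form of the limiting model Hessian at $(d,d')$ is at least
$$d^TH_\ell(x^*,\lambda^*)d+M^{1-\alpha}\|A(x^*)d-d'\|^2/\mu_{\min}.$$
We claim that, for small $\mu_{\min}$ and every $\lambda^*\in\Lambda$, this is positive at all nonzero points of the cone $\mathcal K(\lambda^*)$ of (5.1).

If not, take violating unit vectors with $\mu_{\min}\to0$ and multipliers tending to some $\lambda^0$ in the compact set $\Lambda$. For $\lambda\in\Lambda$ near $\lambda^0$ we have $\mathcal K(\lambda)\subset\mathcal K(\lambda^0)$. So a limit of these vectors is a nonzero critical direction that violates SOSC at $\lambda^0$. This proves the claim, and Theorem 4.5(a) applies. ∎

## 6 Three examples

All norms in this section are infinity norms, and the exact Cauchy point is used. Fix $\mu=\mu^{(0)}$ and a number $q$ with
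$$\mu^{\beta_\omega}<q\le\mu^{\beta_\eta}. \tag{6.1}$$
In each example $\Psi$ is strongly convex, with compact level sets inside its domain. The inner minimizations therefore terminate by standard trust-region theory.

The first two examples use $a=q/(\mu(1-q))$ and the problems
$$f=x+\tfrac12ax^2,\qquad c=x,\qquad\mathcal N_b=\emptyset, \tag{6.2}$$
$$f=x_1+x_2+\tfrac23ax_1^2+2ax_2^2,\qquad c=x_1+x_2,\qquad\mathcal N_b=\{2\}. \tag{6.3}$$
Both have $x^*=0$ and $\lambda^*=1$, and satisfy linear independence and SOSC.

Write $\lambda^{(k)}=1+e_k$ and $\bar\lambda^{(k)}=1+E$. The test (3.2) gives $x=E/a+O(\omega^{(k)})$ for (6.2). For (6.3) it gives
$$x_1=\frac{3E}{4a}+O(\omega^{(k)}),\qquad x_2=\frac{\max(E,0)}{4a}+O(\omega^{(k)}). \tag{6.4}$$
By (2.3), $c(x^{(k)})=\mu(1+e_k)^\alpha(e_k-E)/(1+E)$. When $e_k>0$ and $\omega^{(k)}/e_k$ are both small, these relations force $0<E<e_k$. They then give
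$$c(x^{(k)})=E/a+O(\omega^{(k)}),\qquad E=qe_k+O(e_k^2+\omega^{(k)}).$$

Choose first $e_0>0$ and then $\omega_0$ small enough. By (6.1) and induction, (3.3) always holds and $\frac12e_0\le e_kq^{-k}\le2e_0$. In particular A2–A4 hold. Since $\omega^{(k)}=o(q^k)$, the rule (3.4) moves nothing for large $k$, and
$$\nabla\Psi^{(k+1)}(x^{(k)})=\frac{c(x^{(k)})}{\mu}\big(\nabla c+o(1)\big),\qquad c(x^{(k)})=\frac{e_{k+1}}{a}(1+o(1)). \tag{6.5}$$
So the starting point fails (3.2) for all large $k$.

**Example 6.1 (the exponents are sharp).** Take (6.2), let $0<\sigma\le\xi$, and suppose that $\mu^{\beta_\omega}\le q^{1+\sigma}$. Let $G$ be the derivative of $\Psi^{(k+1)}$, and put $\pi=G(x^{(k)})>0$. Near the iterates, $G'\to a+1/\mu$ and $G''\to-2/\mu^2$. For large $k$, each of the following steps is admissible and satisfies A5–A7:

- the model minimizer for $B=a-\pi^\sigma$, which has $G+G'p=\pi^\sigma p<0$;
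- if $\xi=\sigma$ and $\beta_3<1$, the step with exact Hessian and $G+G'p=-\pi^{1+\sigma}$;
- if $\sigma=1$, the exact Newton step.

In each case $|p|$ is of the order of $\pi$. Taylor's theorem gives $G(x^{(k)}+p)\le-\pi^{1+\sigma}/C$, with $C$ depending only on $a$ and $\mu$. By (6.5), the modulus of this exceeds $\omega^{(k+1)}$ for all large $k$, provided that $\omega_0$ is small. So at least two inner iterations are needed for all large $k$.

Taking $q=\mu^{\beta_\eta}$ shows that the conclusion of Theorem 4.5 can fail whenever $\beta_\omega\ge(1+\sigma)\beta_\eta$. Taking $a=2$ gives $\mu\le q\le\mu^{\beta_\eta}$ for small $\mu$. So, whenever $\beta_\omega\ge1+\sigma$, the conclusion can fail on one fixed problem for arbitrarily small $\mu_{\min}$.

**Example 6.2 (Stage 3 cannot be omitted).** Take (6.3) with exact Hessians, and with $\mu$ small enough that $q<3/7$, that is, $a\mu<3/4$. Here A1–A7 hold and $\mathcal J_2=\{2\}$. Write $c=c(x^{(k)})$. By (6.4), $x_2^{(k)}=(\frac14+o(1))c$.

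By (6.5), minimizing the model along the steepest descent ray would lower each variable by $(1+o(1))\,c/(2+\frac83a\mu)$. This exceeds $x_2^{(k)}$, so the Cauchy point has $x_2=0$. Without Stage 3 the first trial point also has $x_2=0$, whereas (6.4) shows that $x_2^{(k+1)}>0$. At least two inner iterations are therefore needed for all large $k$.

**Example 6.3 (A4 cannot be omitted from Theorem 4.5).** Let $\alpha=1$, $f=\frac12ax^2$, $c=x$ and $\mathcal N_b=\emptyset$, now with $a=q^2/(\mu(1-q))$. The solution $x^*=0$, $\lambda^*=0$ satisfies linear independence and SOSC. We have
$$\Psi'(x)=\lambda G(x/\lambda),\qquad G(t)=at-\frac{\mu}{t+\mu}.$$
The function $G$ is strictly concave, has slope at least $a$, and vanishes at $q/a$. So (3.2) gives
$$x^{(k)}=q\lambda^{(k)}/a+O(\omega^{(k)}),\qquad\bar\lambda^{(k)}=q\lambda^{(k)}+O(\omega^{(k)}).$$

Choose first $\lambda^{(0)}$ and then $\omega_0$ small. As before, Step 4 is never executed and $\lambda^{(k)}$ is of exact order $q^k$. In the variable $t=x/\lambda^{(k+1)}$, the starting point of iteration $k+1$ tends to $1/a$, while $x^{(k+1)}$ tends to $q/a$. With exact Newton steps, the first trial point tends to $1/a-G(1/a)/G'(1/a)$, which differs from $q/a$ by strict concavity. Again, at least two inner iterations are needed for all large $k$.

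## 7 Conclusions

Under A1–A7 and either exponent condition of Theorem 4.5, one inner iteration per outer iteration is eventually enough, with no constraint qualification. The two strict complementarity assumptions of the CGT theorem cannot simply be deleted. They can be avoided by releasing variables in the step computation and by using the formulation (5.1). With exact Hessians, $\beta_\omega<1+\sigma$ and a small forcing parameter, second-order sufficiency is then the only regularity needed for a local result. We make no claim about runs whose multiplier estimates are unbounded or approach a critical multiplier.

## References

[Conn *et al.*, 1988] A. R. Conn, N. I. M. Gould and Ph. L. Toint. Global convergence of a class of trust region algorithms for optimization with simple bounds. *SIAM J. Numer. Anal.*, 25:433–460.

[Conn *et al.*, 1997a] A. R. Conn, N. I. M. Gould and Ph. L. Toint. A globally convergent Lagrangian barrier algorithm for optimization with general inequality constraints and simple bounds. *Math. Comp.*, 66:261–288.

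[Conn *et al.*, 1997b] A. R. Conn, N. I. M. Gould and Ph. L. Toint. On the number of inner iterations per outer iteration of a globally convergent algorithm for optimization with general nonlinear inequality constraints and simple bounds. *Comput. Optim. Appl.*, 7:41–69. The numbering used here is that of Report 92/14, FUNDP, Namur, 1992.

[Dennis and Moré, 1974] J. E. Dennis and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, 28:549–560.

[Fernández and Solodov, 2012] D. Fernández and M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM J. Optim.*, 22:384–407.

[Friedlander *et al.*, 1994] A. Friedlander, J. M. Martínez and S. A. Santos. A new trust region algorithm for bound constrained minimization. *Appl. Math. Optim.*, 30:235–266.

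[Gill *et al.*, 2017] P. E. Gill, V. Kungurtsev and D. P. Robinson. A stabilized SQP method: superlinear convergence. *Math. Program.*, 163:369–410.

[Gould, 1989] N. I. M. Gould. On the convergence of a sequential penalty function method for constrained minimization. *SIAM J. Numer. Anal.*, 26:107–128.

[Gould *et al.*, 2001] N. I. M. Gould, D. Orban, A. Sartenaer and Ph. L. Toint. Superlinear convergence of primal-dual interior point algorithms for nonlinear programming. *SIAM J. Optim.*, 11:974–1002.

[Hager, 1999] W. W. Hager. Stabilized sequential quadratic programming. *Comput. Optim. Appl.*, 12:253–273.

[Izmailov *et al.*, 2013] A. F. Izmailov, A. S. Kurennoy and M. V. Solodov. A note on upper Lipschitz stability, error bounds, and critical multipliers for Lipschitz-continuous KKT systems. *Math. Program.*, 142:591–604.

[Izmailov *et al.*, 2015a] A. F. Izmailov, A. S. Kurennoy and M. V. Solodov. Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption. *Comput. Optim. Appl.*, 60:111–140.

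[Izmailov *et al.*, 2015b] A. F. Izmailov, M. V. Solodov and E. I. Uskov. Combining stabilized SQP with the augmented Lagrangian algorithm. *Comput. Optim. Appl.*, 62:405–429.

[Izmailov and Solodov, 2014] A. F. Izmailov and M. V. Solodov. *Newton-Type Methods for Optimization and Variational Problems*. Springer.

[Laude, 2026] E. Laude. All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710.

[Moré, 1988] J. J. Moré. Trust regions and projected gradients. In *System Modelling and Optimization*, Lecture Notes in Control and Information Sciences 113, pages 1–13. Springer.

[Polyak, 1992] R. Polyak. Modified barrier functions (theory and methods). *Math. Program.*, 54:177–222.
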